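# Knightian Robustness from Two Incentive Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *Knightian* player knows only a set of candidates for his own valuation. Chiesa, Micali, and Zhu showed that, in any weakly dominant-strategy truthful mechanism for a single-parameter domain with quasi-linear utilities, every undominated report of such a player lies between the infimum and the supremum of his candidates.

We prove their theorem, at full strength, by evaluating one affine function at two points. The proof uses no characterization of truthful mechanisms, no payment formula, and no integration.

# 1 Introduction

In [CMZ14], Chiesa, Micali, and Zhu show that weakly dominant-strategy truthful mechanisms for single-parameter domains tolerate players who are unsure of their own valuations: a report outside the closed interval spanned by a player's candidates is always dominated. Their proof, the only one we know of in this generality, rests on the characterization of truthful mechanisms by monotone allocations and an integral payment formula [AT01]. The same authors obtain related results for suitably monotone mechanisms with finitely many bids [CMZ11], and for the multi-unit Vickrey mechanism [CMZ15].

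In this note, we derive the theorem of [CMZ14] directly from the definitions. Take a report $v$ outside the interval, and let $w$ be the nearest endpoint. The gain from reporting $w$ instead of $v$ is an affine function of the player's valuation. Truthfulness makes this gain at most zero at $v$ and at least zero at $w$. Hence the gain at every candidate is at least the gain at $w$, and both requirements of dominance follow at once.

The inequality behind this argument is not new. Pairing two opposite incentive constraints is the standard way to prove allocation monotonicity (see, e.g., [Mye81]), and Carroll [Car12] combines incentive constraints along line segments of types. Closest to our argument is the proof that scoring rules are *order-sensitive*, that is, that moving a forecast toward the truth cannot hurt. See Fissler and Ziegel [FZ17, Proposition 2.5], who follow Nau [Nau85, Proposition 3]. Our contribution is to observe that this elementary step yields the whole Knightian theorem, strictness included. No cited result is used in our proofs.

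# 2 Model

We use the model of [CMZ14]. There are $n$ players and a set $\mathcal{A}$ of allocations, and each player $i$ has a public subset $\mathcal{S}_i \subseteq \mathcal{A}$. A valuation of $i$ is a number $\theta \in \Theta_i$: he values the allocations in $\mathcal{S}_i$ at $\theta$, and all others at $0$. In [CMZ14], $\Theta_i = \mathbb{R}$. We also allow $\Theta_i$ to be any interval or any closed subset of $\mathbb{R}$, such as $\mathbb{R}_{\geq 0}$ or a finite grid.

An outcome consists of an allocation $A \in \mathcal{A}$ and prices $P \in \mathbb{R}^n_{\geq 0}$. Utilities are quasi-linear. Thus a possibly random outcome $\omega$, with finite expected prices, gives player $i$ the expected utility

$$U_i(\theta, \omega) \stackrel{\text{def}}{=} \theta \cdot \Pr_{\omega}[A \in \mathcal{S}_i] - \mathbb{E}_{\omega}[P_i]\ .$$

For fixed $\omega$, this is an *affine* function of $\theta$.

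## 2.1 Knightian Valuation Uncertainty

A Knightian player knows a set of distributions, one of which generated his valuation. Since utility is affine, only the means of these distributions affect his choices, and [CMZ14] accordingly work with the following definition.

**Definition 2.1.** *The knowledge of player $i$ is a non-empty* candidate set *$K_i \subseteq \Theta_i$ containing his true valuation $\theta_i^*$. We write $K_i^\perp \stackrel{\text{def}}{=} \inf K_i$ and $K_i^\top \stackrel{\text{def}}{=} \sup K_i$.*

The set $K_i$ need not be convex, closed, or bounded. By $[K_i^\perp, K_i^\top]$ we mean the set of reals $x$ with $K_i^\perp \leq x \leq K_i^\top$.

## 2.2 Mechanisms and Knightian Dominance

**Truthful mechanisms.** A direct mechanism $M$ takes a report in $\Theta_i$ from each player $i$, and returns a possibly random outcome with finite expected prices. It is *weakly dominant-strategy truthful* (weakly DST) if, for each player $i$ and all distinct $x, y \in \Theta_i$,

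(T1) $\quad U_i\big(x, M(x, v_{-i})\big) \geq U_i\big(x, M(y, v_{-i})\big)$ for every $v_{-i} \in \Theta_{-i}$, and

(T2) $\quad$ this inequality is strict for at least one $v_{-i}$.

**Undominated strategies.** A possibly mixed strategy $\sigma$ of player $i$ *dominates* a report $v \in \Theta_i$, relative to $K_i$, if

(D1) $\quad U_i\big(\theta, M(\sigma, v_{-i})\big) \geq U_i\big(\theta, M(v, v_{-i})\big)$ for every $\theta \in K_i$ and $v_{-i} \in \Theta_{-i}$, and

(D2) $\quad$ this inequality is strict for at least one such pair $(\theta, v_{-i})$.

The reports that no strategy dominates form the set $\mathsf{UD}_i(K_i)$.

# 3 Result

> **Theorem 1** ([CMZ14]). *In a single-parameter domain as in Section 2, let $M$ be a (possibly probabilistic) weakly DST mechanism. For each player $i$ and each candidate set $K_i$,*
> $$\mathsf{UD}_i(K_i) \subseteq \big[K_i^\perp, K_i^\top\big]\ .$$

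**Discussion.** When $K_i^\top - K_i^\perp \leq \delta$, the theorem places every undominated report within $\delta$ of $\theta_i^*$. This is the source of the social-welfare guarantees in [CMZ14].

The original proof has four steps. It sets aside singleton candidate sets, imports the characterization of [AT01], rewrites a utility difference by means of integrals, and distinguishes two subcases to obtain strictness. The proof below needs none of these steps. Its single inequality, $(*)$, turns (T1) into (D1) and (T2) into (D2). Since it never computes a price, it also covers discrete sets $\Theta_i$, on which the allocation rule need not determine price differences.

Although Theorem 1 does not depend on it, we show in Appendix A that $(*)$ also gives the converse: every report in $\Theta_i \cap [K_i^\perp, K_i^\top]$ is undominated.

**Proof.** Let $v \in \Theta_i$ lie outside $[K_i^\perp, K_i^\top]$, and let $w$ be the endpoint nearest to $v$.[^1] We show that $w$ dominates $v$.

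Fix any $v_{-i}$, and consider the affine function

$$g(\theta) \stackrel{\text{def}}{=} U_i\big(\theta, M(w, v_{-i})\big) - U_i\big(\theta, M(v, v_{-i})\big)\ .$$

By (T1), applied to the valuations $v$ and $w$, we have $g(v) \leq 0 \leq g(w)$. Every $\theta \in K_i$ lies at or beyond $w$ as seen from $v$; that is, $\theta = w + t(w - v)$ for some $t \geq 0$. Therefore

$$g(\theta) \;=\; g(w) + t\big(g(w) - g(v)\big) \;\geq\; g(w) \;\geq\; 0\ . \tag{$*$}$$

As $v_{-i}$ was arbitrary, (D1) holds. By (T2), some $v_{-i}$ makes $g(w) > 0$, and for this $v_{-i}$ inequality $(*)$ gives (D2). Hence $v \notin \mathsf{UD}_i(K_i)$. ∎

[^1]: The endpoint $w$ is finite, because it lies between $v$ and any element of $K_i$. For the same reason, $w \in \Theta_i$ when $\Theta_i$ is $\mathbb{R}$ or another interval. When $\Theta_i$ is closed, $w \in \Theta_i$ because $w$ is in the closure of $K_i$. We do not need $w \in K_i$.

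# A The Converse Inclusion

For the Vickrey mechanism, the undominated strategies are determined exactly in [CMZ15, Theorem 2]. Here we do the same for all weakly DST single-parameter mechanisms. Mixed strategies are countably additive Borel probability measures on $\Theta_i$.

**Proposition A.1.** *Under the hypotheses of Theorem 1, $\mathsf{UD}_i(K_i) = \Theta_i \cap [K_i^\perp, K_i^\top]$.*

**Proof.** One inclusion is Theorem 1. For the other, suppose that some $\sigma$ dominates a report $x \in \Theta_i \cap [K_i^\perp, K_i^\top]$.

For each $v_{-i}$, condition (D1) forces $i$'s expected price under $\sigma$ to be finite, so both sides of (D1) are affine in $\theta$. The inequality therefore extends from $K_i$ to its closed convex hull, which contains $x$:

$$U_i\big(x, M(\sigma, v_{-i})\big) \geq U_i\big(x, M(x, v_{-i})\big) \qquad \text{for every } v_{-i}\ . \tag{A.1}$$

By (D2), $\sigma$ is not concentrated on $x$. Assume that it gives positive probability to $\Theta_i \cap (x, \infty)$; the other side is symmetric. This set is a countable union of sets $R_w \stackrel{\text{def}}{=} \Theta_i \cap [w, \infty)$ with $w \in \Theta_i$ and $w > x$. So $\sigma(R_w) > 0$ for one such $w$.

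By (T2), we can fix $v_{-i}$ so that the function $u(z) \stackrel{\text{def}}{=} U_i\big(x, M(z, v_{-i})\big)$ satisfies $u(w) < u(x)$. By (T1), $u(z) \leq u(x)$ for every report $z$. Moreover, the derivation of $(*)$ used only (T1) and the fact that $\theta$ lies at or beyond $w$ as seen from $v$. Applying it with $v = z > w$ and $\theta = x$ shows that $u(z) \leq u(w)$ throughout $R_w$. Thus

$$\mathbb{E}_{z \sim \sigma}[u(z)] \;\leq\; u(x) - \sigma(R_w)\big(u(x) - u(w)\big) \;<\; u(x)\ ,$$

contradicting (A.1). ∎
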